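# Cold-Start Storms and the Optimal Reserve for Auto-Scaling in Serverless Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under scale-per-request auto-scaling, every job that finds no idle server starts a new one. Anselmi, Gaujal and Rebuffi proposed that such a job should also replenish a reserve of $\theta$ initializing servers, and they tuned $\theta$ by stochastic approximation. We determine the best reserve, and what it saves, as the arrival rate $\lambda$ grows. We show that servers are started in short *storms* of size $\lambda^{2/3}$, separated by quiet periods of order $\log\lambda$. The cost in excess of the offered load is therefore of order $\lambda^{2/3}/\log\lambda$, and we find the exact constant. The optimal reserve is asymptotic to $s^*(2\lambda^2/\beta^2)^{1/3}$, where $\beta$ is the initialization rate and $s^*$ is a universal constant. This reserve lowers both the blocking probability and the energy consumption. No rule for starting extra servers improves the order of the cost, whereas letting blocked jobs reuse initializing servers reduces it to $O(\sqrt\lambda)$.

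The analysis leads to a Brownian motion whose drift is proportional to the time it has spent above zero. We compute the law of its total occupation time. The answer is given by the component sizes of the critical Erdős–Rényi graph, with the reserve as the location in the critical window.

## I. Introduction

### A. Reserves in Serverless Auto-scaling

A serverless platform switches off servers that stay idle, and starts new ones when arriving jobs find none available. Starting a server takes time and energy. Building on the scale-per-request model of [2], Anselmi, Gaujal and Rebuffi [1] introduced a Markov chain in which a blocked job starts one server for itself and tops up a reserve of $\theta$ further initializing servers.

They gave a Kiefer–Wolfowitz scheme that learns the best $\theta$, assuming that the cost has a unique minimizer and is convex around it. In their experiments with 50 servers, the best reserve saves 5–8%.

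### B. Addressed Problem

We ask *what value this scheme is learning, and why a reserve helps*. The natural explanation is a trade-off: spare servers consume energy and prevent waiting. One would then expect the best reserve to depend on the relative prices of the two. One would also expect about $\sqrt\lambda$ spare servers, since this is the size of the fluctuations of the demand.

We prove that both expectations fail in large systems.

### C. Large-System Framework

We let the arrival rate and the number of servers grow proportionally. Related models have been studied in this regime. Fluid limits show that suitable auto-scaling schemes waste a vanishing fraction of the servers [5], [6], but they do not resolve effects of order $o(\lambda)$. A diffusion limit at scale $\sqrt\lambda$ is known when idle servers leave and later return on their own [7].

For the M/M/$k$ queue with setup times, there is an exact algorithmic solution when setups are exponential [3]. When they are deterministic, the mean queue length is known up to a constant factor, with a setup term of order $\sqrt\lambda$ [4]. In these queues, a setup is cancelled once it is no longer needed. In [1] it runs to completion, and the next blocked job starts another one. To our knowledge, neither the order of the cost nor that of the optimal reserve was known for this chain.

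### D. Novelty of our Approach: Cold-Start Storms

The following heuristic explains the scales. Suppose that the idle servers have just run out. Over a short time $t$, about $\lambda t$ jobs are blocked, and each starts a server. About $\beta\lambda t^2$ of these servers become available within the same time. Blocking stops when this supply exceeds the demand fluctuation $\sqrt{\lambda t}$, that is, when $t\asymp\lambda^{-1/3}$.

By then about $\lambda^{2/3}$ servers have been started. The surplus decays exponentially, so it needs a time of order $\log\lambda$ to fall back to $\sqrt\lambda$. Then the next storm begins.

The same exponents govern critical random graphs, through Brownian motion with parabolic drift [8]. They also occur in queues fed by a finite, depleting population [11]. In those works the drift grows with time. Here it grows only while the process is above zero, and the process eventually escapes to $-\infty$. This is closer in spirit to processes with inert drift [12], whose drift is proportional to a local time.

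We reduce the law of a storm to a first-passage problem by an analytic form of Siegmund duality [14]. We then apply the classical change of measure for parabolic drift [13]. The result is expressed through the intensity computed by Janson and Spencer [9].

### E. Summary of our Contribution

Theorem 1 gives the limit law of a storm. Theorem 2 shows that its mean size is strictly convex in the reserve and is minimized at a positive reserve. Theorem 3 gives the steady-state asymptotics of the chain of [1], and Theorem 4 identifies the optimal reserve. Theorem 5 shows that every scale-up rule allowed in [1] is beaten by an unbounded factor once blocked jobs may reuse initializing servers.

### F. Organization

Section II presents the model. Section III studies the limiting diffusion, and Section IV applies it to auto-scaling. The proofs are in the Appendix.

## II. Framework

### A. System Description and Scale-up Rules

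There are $N$ servers, each of which is cold, initializing, idle or busy. Let $I$, $B$ and $S$ be the numbers of idle, busy and initializing servers, and let $Q$ be the number of jobs in the central queue. The state $X=(I,B,S,Q)$ satisfies $I+B+S\le N$, $Q\le S$ and $IQ=0$.

An arriving job takes an idle server if there is one. It is rejected if $B+Q=N$. Otherwise it is *blocked* and joins the queue.

If a cold server exists, a blocked job starts $1+\pi$ servers, where $0\le\pi\le N-B-S-1$. A *scale-up rule* specifies the law of $\pi$ as a function of the state found by the job. The *reserve rule* of [1], with parameter $\theta\in[0,N]$, is
$$\pi=\min\{(\hat\theta-S+Q)^+,\;N-B-S-1\},$$
where $\hat\theta$ is an independent random rounding of $\theta$ with mean $\theta$.

### B. Markov Model

Put
$$J=B+Q,\qquad W=B+I,\qquad Y=J-W=Q-I .$$
Thus $J$ counts jobs and $W$ counts warm servers. The triple $(J,W,S)$ determines the state, and it evolves as follows.

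| Event | Rate | Effect |
|---|---|---|
| Accepted arrival | $\lambda\mathbf 1_{\{J<N\}}$ | $J\to J+1$; also $S\to S+1+\pi$ if $Y\ge0$ and $W+S<N$ |
| Completion | $\mu B$ | $J\to J-1$ |
| Activation | $\beta S$ | $S\to S-1$, $W\to W+1$ |
| Expiration | $\gamma I$ | $W\to W-1$ |

The empty state is reachable from every state, so the stationary law is unique. The subscript $\infty$ denotes stationary variables.

**Remark 1.** The increment $1+\pi$ is the one prescribed by Algorithm 1 of [1]; the rate matrix displayed there writes the whole increment as $\pi_\theta$. Completions follow that rate matrix: a freed server takes a waiting job, and the server started for that job keeps initializing. Even for $\theta=0$, this differs from a model in which each job must wait for its own server.

### C. Optimization Problem

For positive weights, the cost in [1] is
$$c=\mathbb E\big[w_1I_\infty+w_2B_\infty+w_3S_\infty+w_4Q_\infty+w_{\rm rej}\mathbf 1_{\{J_\infty=N\}}\big].$$
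Let $n=\lambda/\mu$ be the offered load. We study the *excess cost* $\hat c=c-w_2n$, written $\hat c(\theta)$ for the reserve rule. It is continuous in $\theta$, so it has a minimizer.

**Assumption 1.** We have $\lambda\to\infty$ and $n/N\to\rho\in(0,1)$. The rates $\mu,\beta,\gamma$ and the weights are fixed.

The size, duration and queue height of a storm will be measured in the units
$$\sigma=\Big(\frac{2\lambda^2}{\beta^2}\Big)^{1/3},\qquad \tau=\frac{\sigma}{\lambda},\qquad h=\sqrt{2\lambda\tau}=\beta\sigma\tau .$$
We also set $\kappa=\min(\beta,\gamma)$.

## III. A Diffusion Driven by its Occupation Time

### A. Description of the Process

Let $Z$ be a standard Brownian motion and let $s\ge0$. Consider
$$y_t=Z_t-\int_0^t(s+a_v)\,dv,\qquad a_t=\int_0^t\mathbf 1_{\{y_v\ge0\}}\,dv. \tag{1}$$
The drift is bounded on bounded time intervals, so Girsanov's theorem gives existence and uniqueness in law. It also gives $a_1>0$ almost surely. Hence $y_t\to-\infty$, and $A_s:=a_\infty$ lies in $(0,\infty)$.

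In the application, $s$ is the scaled reserve, $A_s$ is the scaled number of jobs blocked in a storm, and $s+A_s$ is the scaled number of servers started. Put
$$m(s)=s+\mathbb E A_s .$$

### B. Exact Results

Let $\Psi(t)=\mathbb E e^{t\mathcal B}$, where $\mathcal B$ is the area under a normalized Brownian excursion. We use two known facts [9, Section 3]:
$$\mathbb E\mathcal B=\sqrt{\pi/8},\qquad \Psi(t)\sim\tfrac12t^2e^{t^2/24}\quad(t\to\infty). \tag{2}$$
Define
$$k(x)=\frac{\Psi(x^{3/2})}{\sqrt{2\pi x^3}},\qquad F_s(x)=\frac{(x+s)^3-s^3}{6}.$$

**Theorem 1.** *For every $s\ge0$, the variable $A_s$ has density*
$$a\longmapsto(s+a)\int_a^\infty k(x)e^{-F_s(x)}\,dx,\qquad a>0. \tag{3}$$
*Consequently,*
$$m(s)=2\int_0^\infty F_s(x)\,k(x)\,e^{-F_s(x)}\,dx. \tag{4}$$

**Remark 2.** Take the Erdős–Rényi graph on $v$ vertices with edge probability $v^{-1}-sv^{-4/3}$. Its component sizes, divided by $v^{2/3}$, converge to a point process $(\xi_i)$ with intensity $x^{-1}k(x)e^{-F_s(x)}$ [9, Theorem 4.1]. So the density (3) equals
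$$(s+a)\,\mathbb E\sum_i\xi_i\mathbf 1_{\{\xi_i>a\}} .$$
That it has total mass one is the identity $\mathbb E\sum\xi_i^3+2s\,\mathbb E\sum\xi_i^2=2$ of [9, Remark 4.4]. Our proof does not use this identity, which therefore provides an independent check.

**Theorem 2.** *The function $m$ is continuously differentiable on $[0,\infty)$, with $m'(0)<0$ and $m''>0$ on $(0,\infty)$. It has a unique minimizer $s^*$, and $s^*>0$.*

Starting a suitable number of servers at the beginning of a storm thus reduces the expected total number started.

## IV. Application to Auto-scaling

Assumption 1 is in force from now on.

### A. Steady State

**Theorem 3.** *Use the reserve rule with $\theta/\sigma\to s\in[0,\infty)$. Then*
$$\gamma\,\mathbb EI_\infty=\beta\,\mathbb ES_\infty\sim6\kappa\,m(s)\frac{\sigma}{\log\lambda},\qquad \mathbb P(I_\infty=0)\sim6\kappa\,\big(m(s)-s\big)\frac{\sigma}{\lambda\log\lambda},$$
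*and*
$$\hat c(\theta)\sim6\kappa\Big(\frac{w_1}{\gamma}+\frac{w_3}{\beta}\Big)m(s)\,\frac{\sigma}{\log\lambda}.$$
*Moreover, $\log(1+I_\infty)/\log\lambda$ converges in law to the uniform distribution on $[1/2,2/3]$.*

Since arrivals are Poisson, $\mathbb P(I_\infty=0)$ is the probability that a job finds no idle server. The case $s=0$ covers every fixed $\theta$, so a bounded reserve has no first-order effect. The last statement shows that no rescaling of $I_\infty$ has a limit law in $(0,\infty)$.

### B. The Optimal Reserve

**Theorem 4.** *Let $\theta^*_\lambda$ be any minimizer of $\hat c(\theta)$ over $[0,N]$. Then*
$$\theta^*_\lambda\sim s^*\Big(\frac{2\lambda^2}{\beta^2}\Big)^{1/3},\qquad \frac{\hat c(\theta^*_\lambda)}{\hat c(0)}\longrightarrow\frac{m(s^*)}{m(0)}<1 .$$

To first order, the optimal reserve depends only on $\lambda/\beta$, the mean number of arrivals during one initialization. It does not depend on $\mu$, $\gamma$, $\rho$ or the weights. By Theorem 3, it improves on $\theta=0$ in three respects at once: mean idle servers, mean initializing servers and blocking probability.

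Theorem 2 also establishes, for the limiting cost, the convexity and uniqueness assumed in [1]. We do not claim these properties for finite $N$.

### C. Numerical Evaluation

A truncated series evaluation of (4) gives
$$m(s)\approx1.172-0.820s+1.598s^2-0.973s^3+0.44s^4$$
for small $s$. This yields $s^*\approx0.35$ and $\theta^*_\lambda\approx0.44\,(\lambda/\beta)^{2/3}$. The limiting savings are about 11% of the excess cost and 40% of the blocked jobs.

These figures are not certified, and no proof uses them. Convergence should be expected to be slow, because the quiet periods are only logarithmically long.

### D. Comparing with the Reuse of Initializing Servers

Consider the *reuse policy*: a blocked job starts one server if it finds $S=Q$, and none if it finds $S>Q$. This is not a scale-up rule in the sense of Section II, where a blocked job always starts a server if it can.

**Theorem 5.** *There is a constant $C$ such that, for large $\lambda$:*

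*(a) every scale-up rule has $\hat c\ge\lambda^{2/3}/(C\log\lambda)$;*

*(b) the reuse policy has $\hat c\le C\sqrt\lambda$.*

The order of the excess cost is thus caused by the one compulsory start per blocked job. Note that $c$ charges for waiting time and not for the number of blocked jobs, which part (b) does not control.

## Appendix: Proof of our Main Results

### A. Proof of Theorem 1

Write $b(a)=s+a$. Fix a smooth function $\varphi$ with compact support in some interval $(0,\bar a)$. Let $H$ be the bounded solution on $[0,\bar a]\times[0,\infty)$ of
$$H_a+\tfrac12H_{yy}-bH_y=-b\varphi,\qquad H(a,0)=0,\qquad H(\bar a,y)=0. \tag{5}$$
The data are smooth and vanish near $a=\bar a$, so the compatibility conditions of every order hold. By parabolic Schauder theory [15, Chapter IV, Theorem 5.2], $H$ is smooth up to the boundary, with bounded derivatives. Extend it by zero for $a\ge\bar a$.

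*Step 1: reduction to first passage.* Put $V=H_y$ for $y\ge0$. Differentiating (5) in $y$, and evaluating (5) at $y=0$, gives
$$V_a+\tfrac12V_{yy}-bV_y=0,\qquad V_y(a,0)=2b(a)\big(V(a,0)-\varphi(a)\big).$$
For $y<0$, define
$$V(a,y)=\varphi(a)+\big(V(a,0)-\varphi(a)\big)e^{2b(a)y},$$
so that $\frac12V_{yy}-bV_y=0$ there.

By the boundary identity, $V$ is $C^1$. It is bounded, and $V_{yy}$ is locally bounded and continuous off $\{y=0\}$, where the process (1) spends zero time. Itô's formula therefore applies and shows that $V(a_t,y_t)$ is a bounded martingale. Since $y_t\to-\infty$ and $b(A_s)>0$, its limit is $\varphi(A_s)$. Hence $\mathbb E\varphi(A_s)=H_y(0,0)$.

Let $T_y$ be the first zero of $y+Z_t-\int_0^tb$, and put $\Phi(t)=\int_0^tb\varphi$. Itô's formula and (5) give $H(0,y)=\mathbb E\Phi(T_y)$. Thus
$$\mathbb E\varphi(A_s)=\lim_{y\downarrow0}y^{-1}\,\mathbb E\Phi(T_y). \tag{6}$$

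*Step 2: change of measure.* Let $\omega$ be a driftless Brownian motion started at $y$. Its first zero has density $y(2\pi t^3)^{-1/2}e^{-y^2/2t}$. When this zero is at time $t$, the Girsanov weight for the drift $-b$ is
$$\exp\Big(-\int_0^tb\,d\omega-\frac12\int_0^tb^2\Big)=\exp\Big(sy+\int_0^t\omega_v\,dv-F_s(t)\Big).$$
Given $t$, the path $\omega$ has the law of the norm of a three-dimensional Brownian bridge from $(y,0,0)$ to the origin. For $y=0$, this norm is a Brownian excursion of length $t$ [16, Chapters XI–XII]. The two bridges can be coupled by a linear shift, which changes the area by at most $yt/2$. Therefore
$$y^{-1}\,\mathbb P(T_y\in dt)=k(t)e^{-F_s(t)}\exp\Big(sy-\frac{y^2}{2t}+\epsilon(y,t)\Big)dt,\qquad|\epsilon(y,t)|\le\frac{yt}2 .$$
The function $\Phi$ is bounded and vanishes near zero. By (2), dominated convergence applies in (6) and gives $\mathbb E\varphi(A_s)=\int_0^\infty\Phi\,k\,e^{-F_s}$.

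Fubini's theorem now yields (3). It also yields (4), because $\int_0^x(s+a)^2da=2F_s(x)$. ∎

### B. Proof of Theorem 2

Let $G=\partial_sF_s=\int_0^x(s+a)\,da$. Since (3) is a probability density, $\int Gke^{-F_s}dx=1$. Differentiating (4), which (2) justifies, gives the continuous derivative
$$m'(s)=2-2\int_0^\infty F_s\,G\,k\,e^{-F_s}\,dx .$$
Change variables to $u=F_s(x)$, and put
$$z=(6u+s^3)^{1/3},\qquad x=z-s,\qquad r=s/z .$$
Then
$$m'(s)=2-2\int_0^\infty u\,p_s(u)\,du,\qquad p_s(u)=e^{-u}k(x)(1-r^2), \tag{7}$$
and $p_s$ is a probability density.

*Convexity.* Let $s>0$. The function $\psi(x)=\frac{d}{dx}\log\Psi(x^{3/2})$ is increasing, because $\log\Psi$ is increasing and convex. At fixed $u$,
$$\partial_sx=-(1-r^2),\qquad \partial_sr=(1-r^3)/z .$$
It follows that
$$\begin{aligned}\partial_s\log p_s(u)&=\frac{3(1+r)}{2z}-\frac{2r(1+r+r^2)}{z(1+r)}-(1-r^2)\psi(x)\\&=(1-r^2)\left[\frac{r(3+5r+4r^2)}{2s(1+r)^2}-\psi(x)\right].\end{aligned}$$
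Both $r/(1+r)^2$ and $3+5r+4r^2$ are increasing on $(0,1)$. As $u$ grows, $r$ decreases and $x$ increases. So the bracket is strictly decreasing in $u$.

By (2), $p_s$ and $\partial_sp_s$ are $O(u^{-1/2}e^{-u/2})$, locally uniformly in $s>0$. We may thus differentiate under the integral, and $\int\partial_sp_s\,du=0$. Hence $\partial_sp_s$ changes sign exactly once, from positive to negative, at some point $u_0$. Therefore
$$m''(s)=-2\int_0^\infty(u-u_0)\,\partial_sp_s(u)\,du>0 .$$

*The slope at zero.* Expanding $\Psi$ gives
$$p_0(u)=\frac{e^{-u}}{\sqrt{12\pi u}}\sum_{j\ge0}\frac{\mathbb E\mathcal B^j}{j!}(6u)^{j/2}.$$
This is a mixture of Gamma densities with means $(j+1)/2$. By (2), the weights of $j=0$ and $j=1$ are $1/\sqrt{12}$ and $1/4$. All other components have mean at least $3/2$. The mean of $p_0$ is therefore at least
$$\frac32-\frac1{\sqrt{12}}-\frac18>1 ,$$
and (7) gives $m'(0)<0$. Finally, $m(s)\ge s$, so the minimum is attained. ∎

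### C. Preliminary Estimates

In this subsection, an arbitrary scale-up rule is chosen for each $\lambda$. Constants $C$ depend on neither $\lambda$ nor the rule, and $\lambda$ is large. Put
$$\ell=\log\lambda,\qquad \Delta=\sqrt\lambda\,\ell ,$$
so that $\Delta\ell=o(\sigma)$ and $\Delta\tau=o(h)$. A quantity is *negligible* if it is $O(\lambda^{-p})$ for every $p$. We write *w.h.p.* for "with probability tending to one". Bars denote centering at $n$, as in $\bar J=J-n$.

Over the time interval $(0,t]$, let

- $U(t)$ be the number of servers started;
- $K(t)$ be the number of arrivals that find $Y\ge0$;
- $T^+(t)$ be the time spent in $\{Y\ge0\}$.

The compensator of $K$ is $\lambda T^+$.

The total jump rate is at most $C\lambda$. Let $M$ be the compensated counting process of arrivals, completions, activations or expirations, or of $K$. Apply Freedman's inequality [17] with a union bound over a grid of mesh $1/\lambda$. From any initial state, outside an event of negligible probability,
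$$|M(t+u)-M(t)|\le\ell^2+\ell\sqrt{\lambda u}\qquad(t\le\lambda^2,\ u\le1). \tag{8}$$
Under (8), the convolution of $dM$ with a fixed decaying exponential is $O(\Delta)$, by integration by parts on unit intervals. In particular, for $v\le t\le\lambda$,
$$S(t)=e^{-\beta(t-v)}S(v)+\int_{(v,t]}e^{-\beta(t-u)}\,dU(u)+O(\Delta). \tag{9}$$

Define
$$\mathcal G=\{n-\Delta\le B\le J\le n+\Delta,\ \ Q\le\sqrt\lambda\}.$$
Let $\mathcal E$ be the event that (8) holds and $X(t)\in\mathcal G$ for all $t\le\lambda$.

**Lemma 1.** *For the stationary chain, $\mathbb P(\mathcal E^c)$ is negligible. On $\mathcal E$, every excursion of $Y$ from $0$ into $\{Y\ge1\}$ that starts before time $2$ lasts at most $\lambda^{-0.3}$.*

*Proof.* A set of stationary probability $p$ is visited during $[0,t]$ with probability at most $(1+C\lambda t)p$. For the first claim, it thus suffices to show that $\mathbb P(X_\infty\notin\mathcal G)$ is negligible.

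*Lower tails.* Let $q_i=\mathbb P(J_\infty=i)$. Flow balance gives
$$\lambda q_i=\mu\,\mathbb E[B_\infty;J_\infty=i+1],\qquad i<N. \tag{10}$$
So $q_i\le q_{i+1}(i+1)/n$, and iteration gives $q_i\le e^{-\ell^2/C}$ for $i\le n-\Delta+1$.

The process $B$ falls from $i+1$ to $i$ only when $J=i+1$. When $Q>0$, it rises at rate $\beta S\ge\beta$. Hence
$$\beta\,\mathbb P(B_\infty=i,\,Q_\infty>0)\le\mu Nq_{i+1}.$$
Also $\mathbb P(B_\infty=i,\,Q_\infty=0)\le q_i$. It follows that $\mathbb P(B_\infty<n-\Delta)$ is negligible.

*The queue.* Assume (8). Suppose that $Y\ge1$ and $B\ge n-\Delta$ on $[t,t+u)$, where $u\le\lambda^{-0.3}$. On this interval $B=W$, no server expires, and each arrival increases $W+S$ unless $W+S=N$. At time $t+v$ in the interval, we therefore have $W+S\ge n-2\Delta+\lambda v$, and so
$$\mu B+\beta S\ge\lambda-C\Delta+\min(\mu,\beta)\,\lambda v .$$
The left side is the downward jump rate of $Y$. By (8),
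$$Y(t+u)-Y(t)\le\lambda^{0.36}-\tfrac12\min(\mu,\beta)\,\lambda u^2. \tag{11}$$
At $u=\lambda^{-0.3}$, the right side is less than $-1$. This proves the second claim.

In the stationary chain, (8) and the bound on $B$ hold throughout $[0,N]$, outside an event of negligible probability. By (11), $Y$ is then nonpositive at some time before $N$, and afterwards stays at most $1+\lambda^{0.36}$. Looking at time $N$ shows that $\mathbb P(Q_\infty>\sqrt\lambda)$ is negligible.

*Upper tail.* For $i\ge n+\Delta/2$, (10) gives
$$q_{i+1}\le\frac{n}{i+1-\sqrt\lambda}\,q_i+\mathbb P(Q_\infty>\sqrt\lambda).$$
The ratio is at most $1-\ell/(C\sqrt\lambda)$. Iterating over $\lfloor\Delta/3\rfloor$ levels shows that $\mathbb P(J_\infty>n+\Delta)$ is negligible. ∎

The next lemma bounds the length of a quiet period.

**Lemma 2.** *Start from a state with $Y<0$, and let $T$ be the hitting time of $\{Y=0\}$. Then $\mathbb ET^2\le C\ell^2$. For each $\varepsilon>0$, uniformly over such states with $|\bar J|\le\Delta$ and $I+S\le\sigma\ell$,*
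$$\mathbb P\big(T>(1+\varepsilon)\ell/(6\kappa)\big)\to0 .$$

*Proof.* Before $T$, no server is started and $J$ evolves as an M/M/$\infty$ queue. The vector $(\bar J,S,\bar W)$ has the linear drift
$$\big(-\mu\bar J,\ -\beta S,\ \beta S+\gamma\bar J-\gamma\bar W\big).$$
The quadratic variation of its martingale part grows at mean rate $O(\lambda)$. Variation of constants gives
$$\begin{aligned}&\mathbb E\big[(|\bar J|+S+|\bar W|)(t);\,T>t\big]\\&\qquad\le C\sqrt\lambda+C(1+t)\Big[(I+S)(0)\,e^{-\kappa t}+|\bar J(0)|\,e^{-\min(\mu,\gamma)t}\Big].\end{aligned}$$
For every initial state, the right side is $O(\sqrt\lambda)$ at $t_1=C_1\ell$, with $C_1$ large. For the states in the second claim, this already holds at $t_1=(1+\varepsilon/2)\ell/(6\kappa)$.

Thus, with probability at least $1-C/R$, either $T\le t_1$, or at time $t_1$
$$J\ge n-R\sqrt\lambda\quad\text{and}\quad W+S\le n+R\sqrt\lambda .$$
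Since $W+S$ cannot increase before $T$, in the latter case $T$ occurs by the time the M/M/$\infty$ queue reaches $n+R\sqrt\lambda$. This queue, centered at $n$ and divided by $\sqrt\lambda$, converges to an Ornstein–Uhlenbeck process [18]. So the additional time is tight for each fixed $R$.

Hence $(T-t_1)^+$ is tight, uniformly in the initial state. This gives the second claim. It also gives $\mathbb P(T>2C_1\ell)\le1/2$ from every state with $Y<0$, and the Markov property yields the first claim. ∎

The third lemma shows that a storm ends quickly once enough servers are initializing.

**Lemma 3.** *Fix $z>0$. Let $\xi\le2$ be a stopping time. Let $\zeta$ be the minimum of $2$ and the first time $t\ge\xi$ at which $S<z\sigma$ or $X\notin\mathcal G$. For large $\lambda$ and all $u\ge0$,*
$$\mathbb P\big(Y(t)\ge0\text{ for some }t\in[\xi+u\tau,\zeta)\,\big|\,\mathcal F_\xi\big)\le e^{zY(\xi)/h-z^2u/3}+\lambda^{-10}.$$

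*Proof.* Put $\alpha=z/h$ and $f=e^{\alpha Y}$. On $[\xi,\zeta)$, the process $Y$ jumps up at rate at most $\lambda+\gamma I$, and down at rate at least $\lambda-\mu\Delta+\beta z\sigma$. Note that
$$\lambda\alpha^2=\frac{z^2}{2\tau},\qquad\beta z\sigma\alpha=\frac{z^2}{\tau}.$$
If $\gamma I\le\beta z\sigma/10$, the generator $\mathcal L$ therefore satisfies
$$\mathcal Lf\le\big(\tfrac12-1+\tfrac1{10}+o(1)\big)\,z^2f/\tau .$$
Otherwise $-\alpha Y$ is at least of order $\lambda^{1/3}$, so $f$ and $\mathcal Lf$ are negligible. In both cases,
$$\mathcal Lf\le-\frac{z^2}{3\tau}f+\lambda^{-11}.$$
By Dynkin's formula, the conditional mean of $f$ at time $\xi+u\tau$, on the event $\{\xi+u\tau<\zeta\}$, is at most $e^{\alpha Y(\xi)-z^2u/3}+\lambda^{-11}$. Now stop the supermartingale $f-\lambda^{-11}t$ at $\zeta$, or at the first subsequent time at which $f\ge1$ if that is earlier. ∎

*Cycles.* Let $L=\inf\{t\ge1:Y(t)=0\}$. While $Y>0$, the process $W$ does not fall, and it rises at rate at least $\beta$. Together with Lemma 2, this gives $\mathbb EL^2\le C\lambda^2$ from every state.

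Let $\nu$ be a stationary law of the finite Markov chain $X(0)\mapsto X(L)$ on $\{Y=0\}$. By Dynkin's formula, the mean occupation measure of $[0,L)$ under $\mathbb P_\nu$ is invariant. Hence, for every function $f$,
$$\mathbb Ef(X_\infty)=\frac{\mathbb E_\nu\int_0^Lf(X(t))\,dt}{\mathbb E_\nu L}. \tag{12}$$
Balancing starts, activations and expirations gives
$$\eta:=\gamma\,\mathbb EI_\infty=\beta\,\mathbb ES_\infty=\frac{\mathbb E_\nu U(L)}{\mathbb E_\nu L},\qquad \mathbb P(I_\infty=0)=\frac{\mathbb E_\nu T^+(L)}{\mathbb E_\nu L}. \tag{13}$$
We also have $\mathbb EB_\infty=n\,\mathbb P(J_\infty<N)$. So Lemma 1 gives
$$\hat c=\Big(\frac{w_1}\gamma+\frac{w_3}\beta\Big)\eta+O(\sqrt\lambda). \tag{14}$$

Keeping only the first holding time in (12) shows that $\nu(x)\le C\lambda^2\,\mathbb P(X_\infty=x)$. Thus $\mathbb P_\nu(\mathcal E^c)$ is negligible. The variables $L$, $T^+(L)$ and $U(L)$ have polynomially bounded second moments, so $\mathcal E^c$ contributes negligibly to their means.

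On $\mathcal E$, either $Y<0$ on $[1,L)$, or $L\le2$ by Lemma 1. In both cases,
$$T^+(L)\le T^+(2),\qquad U(L)\le U(2). \tag{15}$$

**Lemma 4.** *Under $\mathbb P_\nu$, the following hold.*

1. *$\lim_{z\downarrow0}\limsup_\lambda\mathbb P_\nu(S(\tau)<z\sigma)=0$.*
2. *The variables $\tau^{-1}\sup\{t<2:Y(t)\ge0\}$ are tight.*
3. *The variables $L/\ell$ and $T^+(L)/\tau$ are uniformly integrable.*
4. *For each $\varepsilon>0$, w.h.p. $L\ge(1-\varepsilon)\ell/(6\kappa)$ and $S(0)\le C\Delta$.*

*Proof.* Let $M^J$ be the martingale part of $J$, and put
$$Z^\lambda_t=\frac{M^J(\tau t)}h,\qquad y^\lambda_t=\frac{Y(\tau t)}h,\qquad a^\lambda_t=\frac{T^+(\tau t)}\tau .$$
The jumps of $Z^\lambda$ have size $1/h$. On $\mathcal E$, its predictable quadratic variation is $(1+o(1))t$. So $Z^\lambda\Rightarrow Z$ by the martingale central limit theorem [19, Theorem 7.1.4].

Fix $R$. Until $S$ exceeds $R\sigma$, the martingale of activations over a time $O(\tau)$ has variance $O(\sigma\tau)=o(h^2)$. The drift of $J$ is $O(\Delta)$ on $\mathcal E$. Hence, uniformly for bounded $t$ and until $S$ exceeds $R\sigma$,
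$$y^\lambda_t=Z^\lambda_t-\int_0^t\frac{S(\tau v)}\sigma\,dv+\frac{D(\tau t)}h+o_{\mathbb P}(1), \tag{16}$$
where $D\ge0$ counts expirations. By (8), also
$$K(\tau t)/\sigma=a^\lambda_t+o_{\mathbb P}(1). \tag{17}$$
Finally, a state of $\mathcal G$ with $Y\ge0$ and no cold server satisfies
$$S\ge N-n-\Delta\ge\lambda/C. \tag{18}$$

*Part 1.* On $\mathcal E\cap\{S(\tau)<z\sigma\}$, formula (9) gives $U(\tau)\le2z\sigma$ and $S\le2z\sigma$ on $[0,\tau]$. By (18), every blocked job then starts a server, so $K(\tau)\le U(\tau)$. Up to an event of vanishing probability, (16) and (17) imply
$$\mathrm{Leb}\{t\le1:Z^\lambda_t>3z\}\le a^\lambda_1\le3z .$$
The paths $\omega$ with $\mathrm{Leb}\{t\le1:\omega_t>3z\}\le3z$ form a closed set. Its Wiener measure tends to zero with $z$, because Brownian motion spends positive time above zero. This proves part 1.

*Part 2.* For fixed $a$, let $\xi_a=2\wedge\inf\{t:T^+(t)\ge a\tau\}$. The martingale part of $Y$ accumulated in $\{Y\ge1\}$ up to $\xi_a$ has variance at most $C\lambda a\tau\le Cah^2$. On $\mathcal E$, the drift of $Y$ in this set is at most $\mu\Delta$. Each positive excursion begins at height one, so Doob's inequality gives
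$$\mathbb E_\nu\Big[\sup_{t\le\xi_a}Q(t)^2;\,\mathcal E\Big]\le C_ah^2. \tag{19}$$
Since $\xi_1\ge\tau$, the variables $Q(\tau)/h$ are tight.

On $\mathcal E\cap\{S(\tau)\ge z\sigma\}$, formula (9) gives $S\ge\frac12ze^{-2\beta}\sigma$ on $[\tau,2]$. Part 2 now follows from part 1 and Lemma 3 with $\xi=\tau$.

*Part 3.* For $L/\ell$, use Lemma 2 on $\{Y(1)<0\}$, and the bound $L\le2$ on $\mathcal E\cap\{Y(1)\ge0\}$.

Next take $a=2e^{2\beta}$. On $\mathcal E\cap\{\xi_a<2\}$, we have $K(\xi_a)\ge a\sigma-C\Delta$. Either each of these jobs started a server, or (18) held at some time up to $\xi_a$. In both cases, (9) gives $S\ge\sigma$ on $[\xi_a,2]$.

Apply Lemma 3 with $z=1$ on $\{Y(\xi_a)\le uh/6\}$, and (19) on the complement. This gives
$$\mathbb P_\nu\big(T^+(2)>(a+u)\tau\big)\le Cu^{-2}+e^{-u/6}+2\lambda^{-10}.$$
Since $T^+(2)/\tau\le\lambda$, this bound and (15) prove uniform integrability.

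*Part 4.* By parts 1–3 and (9), w.h.p. the event $\mathcal E$ holds, $2\le L\le\lambda$, $Y<0$ on $[1,L)$, and $S(1)\ge\sigma/\ell$.

On $[1,L]$ no server is started. The drift of $W$ is $\beta S-\gamma I$, and $I=\bar W+O(\Delta)$. For $0\le t\le L-1$, it follows that
$$\begin{aligned}S(1+t)&=S(1)e^{-\beta t}+O(\Delta),\\ I(1+t)&=I(1)e^{-\gamma t}+S(1)g(t)+O(\Delta),\end{aligned} \tag{20}$$
where $g(t)=\beta\int_0^te^{-\gamma(t-v)-\beta v}dv$. This function satisfies
$$e^{-\kappa t}/C\le g(t)\le\beta te^{-\kappa t}\qquad(t\ge1). \tag{21}$$
Since $I(L)=0$, we obtain $S(1)e^{-\kappa(L-1)}\le C\Delta$. As $S(1)/\Delta\ge\lambda^{1/6-o(1)}$, this gives the lower bound on $L$.

Since $\beta\ge\kappa$, it also gives $S(L)\le C\Delta$ by (20). Under $\mathbb P_\nu$, the variables $S(0)$ and $S(L)$ have the same law. ∎

### D. Proof of Theorem 3

We work under $\mathbb P_\nu$. We first count the servers started, then identify the limit of the storm, and finally average over a cycle.

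*Step 1: the number of starts.* Immediately after an arrival with $\pi\ge1$, we have $S\le Q+\theta+1$. Apply (9) at the last such arrival up to time $t$, if there is one. Each later blocked job starts at most one server. So on $\mathcal E$,
$$U(t)\le e^{\beta t}(\theta+C\Delta)+K(t),\qquad t\le2. \tag{22}$$
On $\mathcal E$ we have $U(L)=U(L\wedge2)$ and $K(L\wedge2)\le\lambda T^+(L)+C\Delta$. By Lemma 4(3), $U(L)/\sigma$ is therefore uniformly integrable.

Fix $R$. By (17), (22) and Lemma 4(4), $S=O_{\mathbb P}(\sigma)$ on $[0,R\tau]$. By (18), w.h.p. the supply of cold servers never limits $\pi$ on this interval. The first blocked job then fills the reserve, so
$$U(t)\ge\theta-1-S(0)+K(t)\qquad\text{whenever }K(t)\ge1 .$$
Combine this with (9), (17) and (22). Uniformly for $t\le R$ with $K(\tau t)\ge1$,
$$\frac{S(\tau t)}\sigma=\frac{U(\tau t)}\sigma+o_{\mathbb P}(1)=s+a^\lambda_t+o_{\mathbb P}(1). \tag{23}$$

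*Step 2: the storm.* Since $D\ge0$, (16) shows that $I=O_{\mathbb P}(h)$ on $[0,R\tau]$. Hence $D(R\tau)=O_{\mathbb P}(h\tau)=o_{\mathbb P}(h)$.

Before the first blocked arrival, w.h.p. $S\le C\Delta$. During that period, (16) and (17) give $y^\lambda=Z^\lambda+o_{\mathbb P}(1)$ and $a^\lambda=o_{\mathbb P}(1)$. Brownian motion spends positive time above zero in every initial interval, so the first blocked arrival occurs at a time $o_{\mathbb P}(\tau)$. Substituting (23) into (16) now gives
$$y^\lambda_t=Z^\lambda_t-\int_0^t(s+a^\lambda_v)\,dv+o_{\mathbb P}(1),$$
uniformly on bounded intervals.

The functions $a^\lambda$ are 1-Lipschitz, so $(Z^\lambda,a^\lambda,y^\lambda)$ is tight, with continuous limit points. Let $(Z,a,y)$ be one of them. The martingales $Z^\lambda$ are bounded in $L^2$ on bounded intervals, so $Z$ is a Brownian motion in the filtration generated by the triple.

The semimartingale $y$ has quadratic variation $t$, so it spends zero time at $0$. We may therefore pass to the limit in $a^\lambda_t=\int_0^t\mathbf 1_{\{y^\lambda_v\ge0\}}dv$. Thus $(y,a)$ solves (1), which determines its law.

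By Lemma 4(2), we have $T^+(L)=T^+(R\tau)$ and $U(L)=U(R\tau)$ with probability arbitrarily close to one when $R$ is large. Hence
$$T^+(L)/\tau\Rightarrow A_s,\qquad U(L)/\sigma\Rightarrow s+A_s .$$

*Step 3: averaging.* W.h.p. $Y(1)<0$ and
$$I(1)+S(1)\le S(0)+U(1)+2\Delta\le\sigma\ell .$$
Lemma 2 and Lemma 4(4) then give $L/\ell\to1/(6\kappa)$ in probability. By uniform integrability,
$$\mathbb E_\nu L\sim\frac{\ell}{6\kappa},\qquad \mathbb E_\nu U(L)\sim\sigma\,m(s),\qquad \mathbb E_\nu T^+(L)\sim\tau\,\big(m(s)-s\big).$$
The three asymptotic formulas follow from (13) and (14).

Finally, w.h.p. $\sigma/\ell\le S(1)\le I(1)+S(1)\le\sigma\ell$. By (20) and (21), for each $\varepsilon>0$,
$$\frac1\ell\,\log I\Big(\frac{v\ell}{6\kappa}\Big)\longrightarrow\frac23-\frac v6$$
in probability, uniformly for $v\in[\varepsilon,1-\varepsilon]$. Apply (12) to a bounded continuous function of $\log(1+I)/\ell$, and let $\varepsilon\downarrow0$. This gives the uniform limit law. ∎

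### E. Proof of Theorems 4 and 5(a)

Take any sequence of scale-up rules. Lemma 4(3) gives $\mathbb E_\nu L=O(\ell)$. Since $U(L)\ge S(\tau)-S(0)$, parts 1 and 4 of that lemma give $\liminf\mathbb E_\nu U(L)/\sigma>0$. By (13) and (14),
$$\liminf\,\hat c\,\ell/\sigma>0 .$$
The sequence of rules was arbitrary, so the bound is uniform over rules. This is Theorem 5(a).

Now take reserve rules with $\theta\le N$ and $\theta/\sigma\to\infty$. The same two parts of Lemma 4 show that w.h.p. some job starts a server by time $\tau$. By (18), just after that arrival,
$$S\ge\min(\theta-1,\lambda/C)\ge\theta/C'$$
for a constant $C'$. So w.h.p. $U(L)\ge\theta/C'-C\Delta$, and $\hat c(\theta)\,\ell/\sigma\to\infty$.

Since $\hat c(0)=O(\sigma/\ell)$, the ratio $\theta^*_\lambda/\sigma$ is therefore bounded. If it tends to $s$ along a subsequence, then Theorem 3 and the inequality $\hat c(\theta^*_\lambda)\le\hat c(s^*\sigma)$ give $m(s)\le m(s^*)$. By Theorem 2, $s=s^*$. The limit of the cost ratio follows from Theorem 3. ∎

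### F. Proof of Theorem 5(b)

All variables here are stationary under the reuse policy, and we drop the subscript. Put $\chi=\lambda\mathbf 1_{\{J=N\}}$. The drifts of $J$, $W$ and $Y$ are
$$d_J=-\mu\bar B-\chi,\qquad d_W=\beta S-\gamma I,\qquad d_Y=d_J-d_W .$$
Let $V$ be any function of the state with jumps of size at most one, and let $d_V$ be its drift. The total jump rate is $O(\lambda)$, so stationarity of $(V^+)^2$ and $(V^-)^2$ gives
$$\mathbb E[V^+d_V]=O(\lambda),\qquad \mathbb E[V^-d_V]=O(\lambda),\qquad \mathbb E[Vd_V]=O(\lambda). \tag{24}$$
We apply (24) six times.

1. On $\{\bar J<0\}$, we have $d_J\ge\mu\bar J^-$. So $\mathbb E(\bar J^-)^2=O(\lambda)$.

2. If $\bar W<0$ and $I>0$, then $\bar W^-+I=\bar J^-$. So
$$\beta\,\mathbb E[\bar W^-S]=\gamma\,\mathbb E[\bar W^-I]+O(\lambda)=O(\lambda).$$

3. If $Q=Y^+>0$, then $I=0$, $\bar B=\bar W$ and $Q\le S$. So
$$\beta\,\mathbb EQ^2\le\beta\,\mathbb E[QS]\le\mu\,\mathbb E[\bar W^-S]+O(\lambda)=O(\lambda).$$

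4. We have $\bar B=\bar J-Q$ and $\bar J\chi\ge0$. So $\mathbb E\bar J^2\le\mathbb E[\bar JQ]+O(\lambda)$. Hence $\mathbb E\bar J^2$ and $\mathbb E\bar B^2$ are $O(\lambda)$.

5. Since $I=Y^-$ and $I\chi=0$, we have $\mathbb E[Id_W]=-\mu\,\mathbb E[\bar BI]+O(\lambda)$. Also $\mathbb E[\bar Wd_W]=O(\lambda)$ and $\bar W=\bar B+I$. Subtracting gives
$$\beta\,\mathbb E[\bar BS]=(\mu+\gamma)\,\mathbb E[\bar BI]+O(\lambda).$$

6. Let $V=W+S-J=I+S-Q$, so that $V\ge I$. Under the reuse policy, starts and rejections occur only when $V=0$. Hence $d_V=\mu\bar B-\gamma I$ on $\{V>0\}$. By items 3–5 and the Cauchy–Schwarz inequality,
$$\gamma\,\mathbb EI^2\le\gamma\,\mathbb E[VI]=\mu\,\mathbb E[\bar B(I+S-Q)]+O(\lambda)\le C\sqrt{\lambda\,\mathbb EI^2}+C\lambda .$$

Thus $\mathbb EI$ and $\mathbb EQ$ are $O(\sqrt\lambda)$, and so is $\mathbb ES=(\gamma/\beta)\,\mathbb EI$. Since $\mathbb EB\le n$ and the rejection term is bounded, $\hat c\le C\sqrt\lambda$. ∎

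## References

[1] J. Anselmi, B. Gaujal and L.-S. Rebuffi. Non-stationary gradient descent for optimal auto-scaling in serverless platforms. arXiv:2502.01284, 2025.

[2] N. Mahmoudi and H. Khazaei. Performance modeling of serverless computing platforms. *IEEE Trans. Cloud Comput.*, doi:10.1109/TCC.2020.3033373.

[3] A. Gandhi, S. Doroudi, M. Harchol-Balter and A. Scheller-Wolf. Exact analysis of the M/M/k/setup class of Markov chains via recursive renewal reward. *Queueing Syst.* 77, 2014.

[4] J. Williams, W. Wang and M. Harchol-Balter. An upper bound on the M/M/k queue with deterministic setup times. arXiv:2512.16854, 2025.

[5] D. Mukherjee, S. Dhara, S. Borst and J. S. H. van Leeuwaarden. Optimal service elasticity in large-scale distributed systems. arXiv:1703.08373, 2017.

[6] J. Anselmi. Asynchronous load balancing and auto-scaling: mean-field limit and optimal design. arXiv:2204.02352, 2022.

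[7] R. Atar, P. Karmakar and D. Lipshutz. Customer-server population dynamics in heavy traffic. arXiv:2003.04507, 2020.

[8] D. Aldous. Brownian excursions, critical random graphs and the multiplicative coalescent. *Ann. Probab.* 25, 1997.

[9] S. Janson and J. Spencer. A point process describing the component sizes in the critical window of the random graph evolution. *Combin. Probab. Comput.* 16, 2007; arXiv:math/0505529. See also [10] for the moments of the intensity.

[10] S. Janson and L. Warnke. On the critical probability in percolation. arXiv:1611.08549, 2016.

[11] G. Bet, R. van der Hofstad and J. S. H. van Leeuwaarden. Big jobs arrive early: from critical queues to random graphs. *Stoch. Syst.* 10, 2020.

[12] D. White. Processes with inert drift. *Electron. J. Probab.* 12, 2007.

[13] P. Groeneboom. Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* 81, 1989.

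[14] D. Siegmund. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *Ann. Probab.* 4, 1976.

[15] O. A. Ladyženskaja, V. A. Solonnikov and N. N. Ural'ceva. *Linear and Quasi-linear Equations of Parabolic Type*. AMS, 1968.

[16] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.

[17] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.

[18] D. L. Iglehart. Limiting diffusion approximations for the many server queue and the repairman problem. *J. Appl. Probab.* 2, 1965.

[19] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.
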